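# Near Unidentifiability of Sparse Linear ODEs: Exact Rates and Optimal Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse random linear ODE in dimension $n$ becomes identifiable from one trajectory when the mean number $d$ of terms per equation passes $\ln n$. One might expect systems just above this threshold to be much closer to unidentifiable than dense ones, and a long observation to repair this. We show that, at exponential order, both expectations fail. For Gaussian weights and $d-\ln n\to\infty$, the largest observation error on $[0,T]$ that still permits identification is $e^{-n\beta(\tau)+o(n)}$, where $\tau=T\sqrt d/n$ and $\beta$ is explicit. Sparsity therefore only changes the unit of time. The exponent improves until $\tau=8/\pi$ and then stays at $\beta\approx0.449$. The condition number of the trajectory's Gram matrix is smallest at $\tau\approx0.848$, where it still grows like $52.6^n$.

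## 1 Introduction and related work

The system $\dot{\mathbf x}=A\mathbf x$ is identifiable from a trajectory exactly when that trajectory spans the state space (Stanhope et al., 2014). Equivalently, its Gram matrix is invertible, and Qiu et al. (2022) use the condition number of this matrix as a practical score. Casolo et al. (2026) showed that sparse random systems lose identifiability at mean degree $\ln n$. They also study *near* unidentifiability. They give a horizon up to which two systems stay indistinguishable, and they suggest that sparse systems are the harder ones in practice.

This leads to two questions. Among identifiable systems, does sparsity bring a system closer to unidentifiability? And how long is it worth observing one?

Exponential ill-conditioning of such Gram matrices is a known phenomenon. One-sided bounds come from Cauchy matrices and rational approximation (Antoulas et al., 2002; Beckermann & Townsend, 2017) and from logarithmic capacity (Olshevsky, 2016). Trélat & Zuazua (2026) give precise expansions in fixed dimension as $T\to0$. For dense random matrices, Luh & O'Rourke (2021) prove invertibility, and Feng (2026) studies the Gramian spectrum when every coordinate is driven. We are not aware of an earlier exact exponent for one trajectory as a function of the horizon, even for dense matrices.

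**Contributions.** We find this exponent on the whole identifiable side of the threshold, with matching upper and lower bounds. It determines the horizon at which observation stops helping and the horizon that minimizes the condition number. The proof needs control of every eigenvalue down to the threshold, for which we prove a gap bound for general sparsity patterns and a uniform estimate of the characteristic polynomial.

## 2 Background and problem setting

We use the sparse-continuous ensemble of Casolo et al. with the weights from their experiments. The entries of $A\in\mathbb R^{n\times n}$ are independent. Each is zero with probability $p$ and standard normal otherwise. We put $d=n(1-p)$ and assume throughout that
$$d-\ln n\to\infty .$$
This includes the dense case $d=n$. The initial condition $\mathbf x_0$ is uniform on the unit sphere and independent of $A$. Write
$$\mathbf x(t)=e^{tA}\mathbf x_0,\qquad \Sigma_T=\int_0^T\mathbf x(t)\mathbf x(t)^\top dt .$$

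**Definition 1 (identification margin).** For $\Delta>0$, let
$$\varepsilon_T(\Delta)=\inf\big\{\|e^{tA'}\mathbf x_0-e^{tA}\mathbf x_0\|_{L^2[0,T]}:A'\in\mathbb R^{n\times n},\ \|A'-A\|_2\ge\Delta\big\}.$$

If the observation error is below $\varepsilon_T(\Delta)/2$, every system fitting the data that well lies within $\Delta$ of $A$. For larger errors this guarantee fails.

**Discussion of assumptions and limitations.** As in Casolo et al., the competitors $A'$ are unrestricted, so an estimator with a sparsity prior may do better. Errors are worst case in $L^2$. The results are asymptotic and do not cover the critical window $d=\ln n+O(1)$.

**Main goal.** We want the exponential order of $\varepsilon_T$ and of $\operatorname{cond}\Sigma_T$. Let $\tau_*=8/\pi$, and define
$$\theta(a)=\frac4\pi\int_0^\infty\min\Big(1,\frac1{a^2+\sigma^2}\Big)d\sigma=\begin{cases}\frac4\pi\Big(\sqrt{1-a^2}+\frac{\arcsin a}{a}\Big),&0<a\le1,\\[2pt] 2/a,&a\ge1.\end{cases}$$
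This function decreases strictly from $\tau_*$ to $0$. Let $a(t)$ be its inverse, with $a(t)=0$ for $t\ge\tau_*$. Note that $a(t)\le2/t$. Set
$$\beta(\tau)=\max_{0\le x\le1}\ \frac12\left[\int_\tau^\infty a(t)\,dt+\int_0^\tau\Big(x+a(t)-\sqrt{x^2+a(t)^2}\Big)dt-x^2\right].\tag{1}$$

**Theorem 1.** *With high probability, uniformly over $T\ge1/n$ and $n^{-10}\le\Delta\le n^{10}$, and with $\tau=T\sqrt d/n$,*
$$\begin{aligned}\tfrac1n\ln\varepsilon_T(\Delta)&=-\beta(\tau)+o(1),\\ \tfrac1n\ln\lambda_{\min}(\Sigma_T)&=-2\beta(\tau)+o(1),\\ \tfrac1n\ln\operatorname{cond}\Sigma_T&=2\big(\tau+\beta(\tau)\big)+o(1+\tau).\end{aligned}$$

Here "with high probability" (w.h.p.) means with probability tending to one, and error terms are bounded by deterministic sequences. Below, $C$ and $c$ are positive absolute constants and $n$ is large.

**Known results.** Put $M=A/\sqrt d$. Let $\mu$ be the uniform law on the unit disk. Its potential $U(z)=\int\ln|z-w|\,d\mu(w)$ equals $(|z|^2-1)/2$ inside the disk and $\ln|z|$ outside, and is $1$-Lipschitz. We use three published facts.

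**(F1)** The empirical eigenvalue distribution of $M$ tends weakly to $\mu$ in probability (Rudelson & Tikhomirov, 2019, Thm. 1.2, for $d\le n^{1/8}$; Basak & Rudelson, 2019, for larger $d$). The spectral radius tends to $1$ in probability (Hachem & Louvaris, 2025, Cor. 2.4, for $d=o(n)$; Alt et al., 2021, for $d\asymp n$).

**(F2)** If $f\not\equiv0$ is a nonnegative polynomial of degree at most two in Gaussian variables, then $\mathbb P(f\le\epsilon\,\mathbb Ef)\le C\sqrt\epsilon$ (Carbery & Wright, 2001).

**(F3)** If $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial g=f$ has a solution with $\int|g|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}$ (Hörmander, 1990, Thm. 4.4.2).

## 3 System-level regularity

The circular law alone is not enough for Theorem 1, because a single very close pair of eigenvalues could change the exponent. We start with a quantitative form of the simple-spectrum lemma of Casolo et al. Earlier gap bounds treat dense perturbations (Banks et al., 2020) or sparse complex Gaussian ones (Shah et al., 2024).

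**Lemma 1 (eigenvalue gaps).** *Fix any sparsity pattern that contains a permutation matrix. Give its entries independent real weights with densities at most $b$, and call the result $A$. For $r>0$, with probability at least $1-6n^3br$, the spectrum is simple and any two eigenvalues satisfy*
$$|\lambda-\lambda'|\ge\frac{r\,|\lambda|}{4\sum_{i,j}|A_{ij}|}.$$

*Proof.* Give the $k$-th cycle of the permutation constant weight $k$, and set all other weights to zero. This matrix has simple spectrum. Hence the discriminant is a nonzero polynomial in the weights, and the spectrum is almost surely simple.

Condition on all weights except one, $\xi$. The characteristic polynomial is $\chi_0-\xi q$, with $\deg q<n$. Suppose $q\not\equiv0$, and let $\phi=\chi_0/q$. Consider the finite critical values of $\phi$, together with its finite values at common zeros of $\chi_0$ and $q$. These are fewer than $3n$ points. With probability at least $1-6nbr$, the complex disk of radius $r$ about $\xi$ avoids them.

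On that disk the inverse branches of $\phi$ are holomorphic and injective. Their images are disjoint and avoid the common zeros. Each eigenvalue is either a common zero, in which case $\partial\lambda/\partial\xi=0$, or the value of a branch at $\xi$. Koebe's quarter theorem therefore gives
$$|\lambda-\lambda'|\ge\tfrac r4\,|\partial\lambda/\partial\xi| .$$
This also holds trivially if $q\equiv0$. Take a union bound over the weights. By homogeneity, $\sum A_{ij}\,\partial\lambda/\partial A_{ij}=\lambda$, so some derivative has modulus at least $|\lambda|/\sum|A_{ij}|$. ∎

Next we exclude larger clusters of eigenvalues. Write $v_k^*$ for the $k$-th largest modulus of a coordinate of $v$. Put $k_1=\lceil n/(8d)\rceil$ and $m_0=\lceil n/\sqrt d\rceil$.

**Lemma 2 (almost null vectors spread).** *W.h.p., for all $|z|\le3$, $1\le k\le k_1$ and $v\in\mathbb C^n$,*
$$v^*_{4m_0}+n^{-1/2}\|(M-z)v\|_2\ \ge\ e^{-\ln^5(n/k)}\,v_k^* .$$

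**Lemma 3 (small singular values).** *Let $s_i(z)$ be the singular values of $M-z$, and let $N_z(\eta)=\sum_i\eta^2/(s_i(z)^2+\eta^2)$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that, for every sparsity pattern $\mathcal S$ and all $|z|\le3$, $\eta>0$ and $0<\alpha\le1$,*
$$\mathbb P\big(\mathcal E\cap\{N_z(\eta)\ge\alpha n\}\mid\mathcal S\big)\le\eta\,e^{C\ln^5(e/\alpha)} .$$

Let $\chi$ be the characteristic polynomial of $M$, with zeros $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ and spectral projectors $\Pi_k$. Let $V$ be the matrix with columns $\Pi_k\mathbf x_0$, and put $\rho=e^{-\sqrt n}$.

**Lemma 4 (regularity).** *W.h.p., $\|M\|\le n^3$ and the following hold.*

- **(R1)** *$|\lambda_k|\ge\rho$ and $|\lambda_j-\lambda_k|\ge n\rho$ for all $j\ne k$.*
- **(R2)** *$|\chi(z)|\le e^{nU(z)+o(n)}$ for all $z$, and $|\chi(z)|\ge e^{nU(z)-o(n)}$ whenever $\operatorname{dist}(z,\Lambda)\ge\rho$.*
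- **(R3)** *$|\chi'(\lambda_k)|=e^{nU(\lambda_k)+o(n)}$ for all $k$.*
- **(R4)** *$\max_k\|\Pi_k\|\le e^{o(n)}$, $\|V\|\le e^{o(n)}$ and $\|V^{-1}\|\le n^{5/2}$.*

Lemmas 2–4 are proved in Appendix A. The rest of the argument is deterministic.

## 4 Trajectory-level near unidentifiability

The trajectory is a sum of modes $e^{\lambda_kt}$. We determine how well each mode is approximated by the others.

For $z=x+iy$, let $r_a(z)=\operatorname{Re}\sqrt{z^2+a^2}\ge0$. Define
$$G(z)=\int_{x\operatorname{Re}w>0}\ln\Big|\frac{z+\bar w}{z-w}\Big|\,d\mu(w),\qquad w_\tau(z)=G(z)+\frac12\int_\tau^\infty\big(r_{a(t)}(z)-|x|\big)dt,$$
and put $u_\tau(z)=\tau x_+-w_\tau(z)$. Let $\Omega_\tau$ be the plane with the two rays $\{iy:|y|\ge a(\tau)\}$ removed.

**Lemma 5 (the limiting potential).** *Let $0<\tau\le\tau_*$.*

1. *The function $w_\tau$ is continuous, bounded and nonnegative, and it vanishes on $\partial\Omega_\tau$.*
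2. *The function $v_\tau:=u_\tau-U$ is subharmonic on $\mathbb C$ and harmonic on $\Omega_\tau$. It satisfies $|v_\tau(z)-v_\tau(z')|\le C|z-z'|^{1/2}$ for $|z-z'|\le1$.*
3. *The expression maximized in (1) is $w_\tau(x)$, and $\min_{|z|\le1}u_\tau(z)=-\beta(\tau)$.*

**Lemma 6 (distance between modes).** *Assume (R1)–(R3) and $\max_k|\lambda_k|\le1+o(1)$. Let $n^{-2}\le\tau\le\tau_*$. Form $Z$ from $\Lambda\setminus\{\lambda_k\}$ by deleting at most two points and possibly adding $0$. Then, uniformly in $k$, $Z$ and $\tau$,*
$$\operatorname{dist}_{L^2[0,n\tau]}\big(e^{\lambda_kt},\ \operatorname{span}\{e^{\lambda t}:\lambda\in Z\}\big)=e^{nu_\tau(\lambda_k)+o(n)} .$$

Both proofs are in Appendix A.

*Proof of Theorem 1.* Rescale time so that $\mathbf x(t)=e^{tM}\mathbf x_0=V(e^{\lambda_kt})_k$ on $[0,L]$, where $L=n\tau$. This changes $\varepsilon_T$, $\Delta$ and $\Sigma_T$ by polynomial factors only. Function norms below are in $L^2[0,L]$. By (F1) and Lemma 5,
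$$\min_ku_\tau(\lambda_k)=-\beta(\tau)+o(1)\quad\text{uniformly for }\tau\le\tau_* .\tag{2}$$

*Lower bounds.* Both $\varepsilon_T$ and $\lambda_{\min}(\Sigma_T)$ are nondecreasing in $T$, and $\beta$ is constant beyond $\tau_*$. So we may assume $\tau\le\tau_*$. For a unit vector $v$, put $c=V^\top v$. Then
$$v^\top\mathbf x(t)=\sum_kc_ke^{\lambda_kt},\qquad v^\top\!\int_0^t\mathbf x=\sum_k\frac{c_k}{\lambda_k}\big(e^{\lambda_kt}-1\big).$$
By (R4), some $|c_k|\ge n^{-3}$. By Lemma 6 and (2), both functions have norm at least $e^{-n\beta(\tau)-o(n)}$. The first gives the bound on $\lambda_{\min}$.

For a competitor $M'$, the error $\mathbf e(t)=e^{tM'}\mathbf x_0-\mathbf x(t)$ satisfies
$$(M'-M)\int_0^t\mathbf x=\mathbf e(t)-M'\int_0^t\mathbf e .$$
Taking $v$ to be a top right singular vector of $M'-M$ gives
$$\|M'-M\|\,e^{-n\beta(\tau)-o(n)}\le(1+L\|M'\|)\,\|\mathbf e\| .$$
Since $\|M'-M\|\ge n^{-11}$ and $\|M\|\le n^3$, we have $1+L\|M'\|\le n^{C}\|M'-M\|$. This gives the bound on $\varepsilon_T$.

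*Upper bounds.* We first construct $f=\sum_jc_je^{\lambda_jt}$ with some $c_k=1$ and $\|f\|\le e^{-n\beta(\tau)+o(n)}$. After choosing $k$, we pick an eigenvalue $\lambda'\notin\{\lambda_k,\bar\lambda_k\}$ with $\operatorname{Re}\lambda'\le-1/2$, and require $f$ to omit $\lambda'$ and its conjugate.

For $\tau\le\tau_*$, such an $f$ exists by Lemma 6 and (2). For $\tau>\tau_*$, we have $\beta(\tau)=G(x_*)$ for some $x_*\in(0,1]$, and we choose $\lambda_k\to-x_*$. By the Cauchy determinant, the distance in $L^2[0,\infty)$ from $e^{\lambda_kt}$ to the span of the other permitted decaying modes is
$$|2\operatorname{Re}\lambda_k|^{-1/2}\prod_j\Big|\frac{\lambda_k-\lambda_j}{\lambda_k+\bar\lambda_j}\Big| .$$
Truncate the logarithm of each factor from below, apply (F1), and remove the truncation by monotone convergence. The distance is at most $e^{-nG(x_*)+o(n)}$, so one $f$ works for all $\tau>\tau_*$.

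Let $W$ be the real invariant subspace belonging to $\lambda'$ and its conjugate. The row vector $c^\top V^{-1}$ has norm at least $1/\|V\|$, annihilates $W$, and maps $\mathbf x$ to $f$. Normalizing the larger of its real and imaginary parts gives a real unit vector $v\perp W$ with
$$\|v^\top\mathbf x\|\le e^{-n\beta(\tau)+o(n)} .$$
This bounds $\lambda_{\min}$.

Now take a unit vector $y\in W$ and set $M'=M+\Delta d^{-1/2}\,yv^\top$. Since $M'=M$ on $W$,
$$\mathbf e(t)=\Delta d^{-1/2}\int_0^te^{(t-s)M}y\;v^\top\mathbf x(s)\,ds .$$
By (R4), $\|e^{tM}y\|\le e^{o(n)}e^{-t/2}$. Young's inequality gives the bound on $\varepsilon_T$.

*Largest eigenvalue.* Up to a factor $n$, $\lambda_{\max}$ equals the trace. By (R4), the trace is $e^{o(n)}\sum_k\int_0^Le^{2t\operatorname{Re}\lambda_k}dt$. Since $\max_k\operatorname{Re}\lambda_k\to1$, its logarithm is $2n\tau+o(n(1+\tau))$. ∎

**Remark on unlucky initial conditions.** Casolo et al. measure near unidentifiability by the distance $d_A(\mathbf x_0)$ to the nearest proper invariant subspace. Every such subspace is annihilated by a left eigenvector, so the proof of (R4) gives $d_A(\mathbf x_0)\ge n^{-2}$ w.h.p. The exponential loss thus comes from the near dependence of the modes, which $d_A$ does not detect.

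## 5 Consequences for observation horizons

**Corollary 1.** *The following hold w.h.p.*

1. **Saturation.** *The exponent $\beta$ decreases strictly on $(0,8/\pi]$ and is constant afterwards, with $\beta(8/\pi)\approx0.449$. Observing beyond $T=8n/(\pi\sqrt d)$ improves the margin by at most a factor $e^{o(n)}$.*
2. **Best conditioning.** *Let $\tau_0\approx0.8484$ be the positive root of $\tau^4+\tau^3+\tau^2=\tau+1$. Every minimizer of $\operatorname{cond}\Sigma_T$ over $T\ge1/n$ equals $(\tau_0+o(1))\,n/\sqrt d$, and*
$$\min_{T\ge 1/n}(\operatorname{cond}\Sigma_T)^{1/n}=e^{\tau_0}(1+1/\tau_0)^4+o(1)\approx52.6 .$$
3. **Short horizons.** *If $T\ge1/n$ and $\tau\to0$, then*
$$\operatorname{cond}\Sigma_T=\Big(\frac{16\,n}{e\,(1-p)\,T^2}\Big)^{n}e^{o(n)} .$$

*Proof.* For $x\ge0$,
$$\partial_\tau w_\tau(x)=-\tfrac12\Big(\sqrt{x^2+a(\tau)^2}-x\Big).$$
This is negative and strictly increasing for $\tau<\tau_*$, and zero afterwards. Part 1 follows.

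We have $\int_2^{\tau_*}a(t)\,dt=\int_0^1(\theta(a)-2)\,da=2\ln2-1$. For $\tau\le2$, put $r=\tau x/2$ and $S=\sqrt{1+r^2}$. Integrating in (1) gives
$$w_\tau(x)=\ln\frac{2(1+S)}{\tau}+r-S+\frac{1-x^2}{2}.$$
Hence $\beta(\tau)=\ln(4/\tau)-\frac12+o(1)$ as $\tau\to0$, which gives part 3.

The function $\tau+w_\tau(x)$ is concave in $x\in[0,1]$ by (1). It is convex in $\tau$, strictly so below $\tau_*$. A critical point is therefore a saddle point and gives the unique minimizer of $\tau+\beta(\tau)$. The critical equations are $S-r=\tau$ and $x^2=1-(S-r)$. They give
$$x=\sqrt{1-\tau},\qquad r=\frac{1-\tau^2}{2\tau},\qquad \tau^4=(1-\tau)(1+\tau)^2 .$$
So $\tau=\tau_0$, and the critical value is $\tau_0/2+2\ln(1+1/\tau_0)$. Part 2 follows from the uniformity in Theorem 1. ∎

**Discussion on comparing sparsity levels.** The main experiments of Casolo et al. keep $T=1$ and the weight variance fixed as $p$ varies. By part 3, the condition number then acquires a factor $(1-p)^{-n}$ even far from the threshold. This factor disappears if $T$ is replaced by $T/\sqrt{1-p}$. Comparisons across sparsity levels should therefore hold $T\sqrt d$ fixed. We do not claim that this effect accounts for the behavior of their estimators.

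## 6 Conclusion

Below the threshold window, the identification margin is w.h.p. zero by the result of Casolo et al. Above it, the margin already has the exponent of a dense system running at the same speed. That exponent is positive at every horizon and stops improving at $T=8n/(\pi\sqrt d)$. Natural next steps are several trajectories, non-Gaussian weights and the critical window.

## Appendix A: Theoretical results

### A.1 Proof of Lemma 2

The two-stage scheme follows Basak & Rudelson (2017) and Rudelson & Tikhomirov (2019). We adapt it to reach the threshold uniformly in $z$. Put $s=d/n$ and $R=n^{-1/2}\|(A-\sqrt d\,z)v\|_2$. Call the moduli of the coordinates of $(A-\sqrt d\,z)v$ *residuals*.

**Stage 1: from $k$ to $k_1$.** Let $k<k_1$, so that $h:=n/k>8d$. Put $m=\lfloor k/\ln^2h\rfloor$. Given sets $J,E$ of sizes $k$ and $2m$, call a row $i\notin J\cup E$ of $A$ a *witness* if:

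- it has exactly one nonzero entry in the columns $J\cup E$;
- that entry lies in $J$ and has modulus at least $1/h$;
- its other entries have $\ell_1$ norm at most $h^2$.

At least $n(1-2/h)$ rows are eligible. Each is independently a witness with probability at least $ks(1-s)^{2k}(1-1/h)(1-d/h^2)$. So the probability of no witness is at most $e^{-kd(1-3d/h)}$.

There are at most $(eh)^k$ choices of $J$ and at most $e^k$ choices of $E$. The failure probability at size $k$ is therefore at most
$$e^{-k(\phi(h)-2)},\qquad \phi(h)=d-3d^2/h-\ln h .$$
The function $\phi$ is concave in $1/h$. Its values at the endpoints $h=8d$ and $h=n$ are $5d/8-\ln(8d)$ and $d-3d^2/n-\ln n$. Both tend to infinity, since $d<n/8$ here. Summing over $k$, w.h.p. every pair $(J,E)$ has a witness.

Given $v$ and $z$, let $J$ index the $k$ largest coordinates of $v$. Let $E$ contain the next $m$ coordinates and the $m$ rows with largest residual. The residual of a witness is at most $R\sqrt{n/(m+1)}\le hR$. It is also at least $v_k^*/h-(h^2+3\sqrt d)\,v^*_{k+m+1}$. Hence
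$$v_k^*+R\le h^4\,(v^*_{k+m+1}+R).$$
Each step multiplies the index by at least $1+1/\ln^2h$. After at most $C\ln^3(n/k)$ steps it reaches $k_1$, so
$$v_k^*\le e^{C\ln^4(n/k)}\,(v^*_{k_1}+R).\tag{3}$$

**Stage 2: from $k_1$ to $4m_0$.** Suppose $v^*_{k_1}=1$ and $v^*_{4m_0}\le d^{-2}$. Let $J\subset J'$ index the largest $k_1$ and $4m_0$ coordinates. Define $\tilde v_j=0$ outside $J'$. On $J'$, let $\tilde v_j$ be the symbol $\infty$ if $|v_j|>d^2$, and otherwise the nearest point of $d^{-2}(\mathbb Z+i\mathbb Z)$. Only $e^{O(m_0\ln d)}=e^{o(n)}$ triples $(J,J',\tilde v)$ arise.

Fix such a triple. Now call a row $i\notin J'$ a witness if:

- it has exactly one nonzero entry $A_{ij}$ in the columns $J$, and $1\le|A_{ij}|\le2$;
- its other entries have $\ell_1$ norm at most $2d$;
- either $\tilde v_j=\infty$, or $\big|\sum_{l:A_{il}\ne0}A_{il}\tilde v_l\big|\ge1/2$.

The first condition has probability at least $c$, because $k_1s(1-s)^{k_1-1}\ge7/64$. Given the first, the second has probability at least $1/2$ by Markov's inequality. The third holds for at least one sign of $A_{ij}$, because $|\tilde v_j|\ge1/2$. By Chernoff's bound, w.h.p. every triple has at least $cn$ witnesses.

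The residual of a witness is at least $d^2-2d-3\sqrt d$ if $\tilde v_j=\infty$. Otherwise it is at least $\frac12-(2d+2+3\sqrt d)d^{-2}$. Both exceed $1/4$, so $R\ge c$. By homogeneity, every $v$ satisfies
$$v^*_{k_1}\le d^2\,(v^*_{4m_0}+R).$$
Combine this with (3). The powers of $d$ are absorbed because $n/k\ge d\to\infty$. ∎

### A.2 Proof of Lemma 3

Let $\mathcal E$ be the event that Lemma 2 holds for both $M$ and $M^\top$, and that every $m\times m$ submatrix with $m\ge m_0$ has at least $m^2d/(2n)$ nonzero entries. By Chernoff's bound, the last property fails with probability at most $\sum_{m\ge m_0}(e\sqrt d)^{2m}e^{-m\sqrt d/8}\to0$.

Condition on the pattern, and let $\mathcal S_i$ be the support of row $i$ of $A$. Let $Y=M-z$ have rows $y_i$, and put
$$P=\eta^2(YY^*+\eta^2)^{-1},\qquad Q=\eta^2(Y^*Y+\eta^2)^{-1}.$$
Both have trace $N_z(\eta)$ and diagonal entries in $[0,1]$.

Let $Q^{(i)}\succeq Q$ be defined like $Q$, with row $i$ of $Y$ deleted. The Schur complement formula gives $P_{ii}=\eta^2/(\eta^2+y_iQ^{(i)}y_i^*)$. Given the other rows, $y_iQ^{(i)}y_i^*$ is a nonnegative quadratic in Gaussian variables, with mean at least $d^{-1}\sum_{j\in\mathcal S_i}Q^{(i)}_{jj}$. By (F2), for $b>0$,
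$$\mathbb P\Big(P_{ii}\cdot\frac1d\sum_{j\in\mathcal S_i}Q_{jj}\ge b\ \Big|\ \mathcal S\Big)\le\frac{C\eta}{\sqrt b}.\tag{4}$$

For $m\ge m_0$ and $0<\gamma\le m/n$, let $\mathcal B(m,\gamma)$ be the event that $P$ and $Q$ each have $2m$ diagonal entries of size at least $\gamma$. On $\mathcal E$, fewer than $m$ rows have fewer than $md/(2n)$ nonzero entries in any given $m$ columns. So on $\mathcal E\cap\mathcal B(m,\gamma)$, the event in (4) with $b=\gamma^3/2$ occurs for at least $m$ rows. Markov's inequality gives
$$\mathbb P(\mathcal E\cap\mathcal B(m,\gamma)\mid\mathcal S)\le C\eta\,\gamma^{-5/2}.\tag{5}$$

Now suppose that $\mathcal E$ holds and $N_z(\eta)\ge\alpha n$. Then $P$ and $Q$ each have at least $\alpha n/2$ diagonal entries of size at least $\alpha/2$.

*Case $\alpha n\ge4m_0$.* The event $\mathcal B(\lfloor\alpha n/4\rfloor,\alpha/8)$ holds, and (5) gives the claim.

*Case $\alpha n<4m_0$.* Here $\sqrt d<8/\alpha$. Put $k=\min(k_1,\lceil\alpha n/4\rceil)$ and $\delta=e^{-\ln^5(n/k)}$. Since $n/k\le512/\alpha^2$, we have $\delta\ge e^{-C\ln^5(e/\alpha)}$. We may assume $\eta<\delta\sqrt\alpha/16$, as the claim is otherwise trivial.

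Let $q$ be the $2m_0$-th largest diagonal entry of $Q$. Take $v=Q^{1/2}g$, with $g$ an auxiliary standard complex Gaussian vector. By Markov's inequality, each of the following has probability at least $3/4$:
$$v_k^*\ge\sqrt\alpha/4,\qquad \|Yv\|_2^2\le4n\eta^2,\qquad (v^*_{4m_0})^2\le2\sqrt d\,q .$$
For the first, use $\mathbb P(|v_j|^2<Q_{jj}/8)\le1/8$. For the second, use $\operatorname{tr}YQY^*\le n\eta^2$. For the third, sum $|v_j|^2$ over the indices outside the $2m_0$ largest $Q_{jj}$.

Some $v$ satisfies all three. Lemma 2 then gives $(2\sqrt d\,q)^{1/2}+2\eta\ge\delta\sqrt\alpha/4$, so $q\ge\gamma:=\delta^2\alpha^2/1024$. The same argument applies to $P$, using $Y^*$. Thus $\mathcal B(m_0,\gamma)$ holds with $\gamma\le m_0/n$, and (5) gives the claim. ∎

### A.3 Proof of Lemma 4

**(R1).** By Markov's inequality, w.h.p. $\sum|A_{ij}|\le n^3$, which also bounds $\|M\|$. Apply Lemma 3 with $z=0$, $\alpha=1/(2n)$ and $\eta=e^{-\ln^6n}$. W.h.p. all singular values of $M$, and hence all $|\lambda_k|$, exceed $e^{-\ln^6n}$. In particular the pattern contains a permutation matrix. Lemma 1 with $r=n^{-4}$ gives the gaps.

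**Upper bound in (R2).** For $|z|\ge2$, both bounds follow from (F1), since $\frac1n\sum_k\ln|1-\lambda_k/z|\to0$ uniformly there.

The entries of $M$ are independent and centered, with variance $1/n$. The monomials in the determinant are therefore orthogonal, so
$$\mathbb E|\chi(z)|^2=\frac{n!}{n^n}\sum_{j=0}^n\frac{(n|z|^2)^j}{j!}\le3n\,e^{2nU(z)} .$$
Each entry $q(z)$ of $\operatorname{adj}(z-M)$ is, up to sign, the coefficient of one entry of $M$ in $\chi(z)$. Hence $\mathbb E|q|^2\le n\,\mathbb E|\chi|^2$. W.h.p., then,
$$\int_{|z|\le3}\big(|\chi(z)|^2+\|\operatorname{adj}(z-M)\|_F^2\big)e^{-2nU(z)}\le n^5 .$$
The mean value inequality on disks of radius $1/n$ gives
$$|\chi(z)|+\|\operatorname{adj}(z-M)\|\le n^4e^{nU(z)}\qquad(|z|\le2).\tag{6}$$

**Lower bound in (R2).** Fix $0<\eta<1/e$, and let $F_\eta(z)=\frac1{2n}\sum_i\ln(s_i(z)^2+\eta^2)$. This function is $1/(2\eta)$-Lipschitz and is at least $\frac1n\ln|\chi(z)|$. Averaging over disks of radius $\eta^2$ and using (F1) shows that w.h.p.
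$$F_\eta(z)\ge U(z)-\eta\quad\text{for all }|z|\le3 .\tag{7}$$
Moreover,
$$F_\eta(z)-\frac1n\ln|\chi(z)|=\int_0^\eta\frac{N_z(t)}{n}\,\frac{dt}{t}.$$
Lemma 3 with $\alpha=\ln^{-2}(1/t)$ gives $\mathbb E[\mathbf 1_{\mathcal E}N_z(t)/n\mid\mathcal S]\le C/\ln^2(1/t)$. So the integral, multiplied by $\mathbf 1_{\mathcal E}$, has conditional mean at most $C/\ln(1/\eta)$.

Call a pattern *good* if, conditionally on it, $\mathcal E$ and (7) hold together with probability at least $3/4$. The pattern is good w.h.p. For a good pattern and each $|z|\le3$, with conditional probability at least $1/2$,
$$X_z:=\ln|\chi(z)|\ge n\big(U(z)-\eta-C/\ln(1/\eta)\big).\tag{8}$$

We now make this uniform in $z$. Fix the pattern and $z\ne0$. Then $\chi(z)$ is a nonzero polynomial in the weights, and it is affine in each row. Let $\mathbb E_i$ integrate over row $i$. Applying (F2) and Markov's inequality to $|\chi(z)|^2$ gives
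$$\mathbb E_i\,e^{|X_z-\mathbb E_iX_z|/2}\le C .$$
By Jensen's inequality, the differences of the row-exposure martingale satisfy the same conditional bound. Bernstein's martingale inequality yields
$$\mathbb P\big(|X_z-\mathbb E[X_z\mid\mathcal S]|>n^{0.9}\ \big|\ \mathcal S\big)\le2e^{-cn^{0.8}} .$$

Take a $(\rho/n)$-net of $\{|z|\le2\}$ that avoids $0$ and has $e^{O(\sqrt n)}$ points. W.h.p., (8) holds on the entire net, up to an extra error $2n^{0.9}$. If $\operatorname{dist}(z,\Lambda)\ge\rho$ and $z'$ is a nearest net point, then $|\chi(z')|\le(1+1/n)^n|\chi(z)|$. Letting $\eta\to0$ slowly proves (R2).

**(R3).** By (R1), a point $z$ with $|z-\lambda_k|=\rho$ has $\operatorname{dist}(z,\Lambda)=\rho$. Also, $|\chi(z)|$ is within a factor $e$ of $\rho|\chi'(\lambda_k)|$. Now apply (R2).

**(R4).** Since $\Pi_k=\operatorname{adj}(\lambda_k-M)/\chi'(\lambda_k)$, the first two bounds follow from (6) and (R3). Let $l_k$ be unit left eigenvectors. The rows of $V^{-1}$ are $l_k^*/(l_k^*\mathbf x_0)$. By independence of $\mathbf x_0$, we have $\mathbb P(|l_k^*\mathbf x_0|<n^{-2})\le Cn^{-3/2}$. A union bound finishes the proof. ∎

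### A.4 Proof of Lemma 5

We begin with properties of $r_a$. It is continuous and nonnegative. It is harmonic off the rays $\{iy:|y|\ge a\}$ and zero on them, so it is subharmonic. From $2r_a^2=|z^2+a^2|+\operatorname{Re}z^2+a^2$ and $|\sqrt{z^2+a^2}-a|\le|z|$ we get
$$|x|\le r_a(z)\le\sqrt{x^2+a^2},\qquad |r_a(z)-a|\le|z| .\tag{9}$$
Integrating $|\nabla r_a|=|z|/|z^2+a^2|^{1/2}$ along a segment gives
$$|r_a(z)-r_a(z')|\le C\big(|z-z'|+\sqrt{a|z-z'|}\big).\tag{10}$$

Let $U_+$ and $U_-$ be the potentials of $\mu$ restricted to the right and left half-disks. Then $G=|U_+-U_-|$. So $G$ is continuous, bounded, even in $x$, and zero on the imaginary axis. Together with (9), this proves part 1.

For part 2 we prove the following representation, of the kind used by Buyarov & Rakhmanov (1999):
$$v_\tau(z)=\frac12-\frac12\int_\tau^\infty a(t)\,dt+\frac12\int_0^\tau\big(x+r_{a(t)}(z)-a(t)\big)dt .\tag{11}$$
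It implies part 2, by (10) and because $a(\tau)\le a(t)\le2/t$ for $t\le\tau$.

Both sides of (11) have $\tau$-derivative $\frac12(x+r_{a(\tau)})$. So it suffices to check $\tau=\tau_*$, that is, to show that
$$D(z)=U(z)+G(z)+\frac12+\frac12\int_0^{\tau_*}\big(r_{a(t)}(z)-|x|-a(t)\big)dt$$
vanishes. This function is continuous and even in $x$. It is harmonic for $x>0$, where $U+G=2U_-$. By (9) the integrand has modulus at most $\min(2/t,2|z|)$, so $D=O(\ln|z|)$ at infinity. By reflection and Liouville's theorem, it remains to show that $D(iy)=0$.

Let $g(r)=\min(1,r^{-2})$. The definition of $\theta$ gives
$$|\theta'(a)|=\frac4\pi\int_a^\infty\frac{a\,|g'(r)|}{\sqrt{r^2-a^2}}\,dr .$$
Since $\int_s^ra\,[(r^2-a^2)(a^2-s^2)]^{-1/2}da=\pi/2$, Tonelli's theorem yields
$$\frac12\int_{\{t:\,a(t)>s\}}\frac{dt}{\sqrt{a(t)^2-s^2}}=\frac12\int_s^\infty\frac{|\theta'(a)|\,da}{\sqrt{a^2-s^2}}=g(s).$$
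Multiply by $s$ and integrate over $0<s<|y|$. The result is
$$\frac12\int_0^{\tau_*}\big(a(t)-r_{a(t)}(iy)\big)dt=U(iy)+\frac12 ,$$
which says that $D(iy)=0$.

For part 3, evaluate (11) at $z=-x$ with $0\le x\le1$. This identifies $w_\tau(x)=-u_\tau(-x)$ with the expression in (1).

Next, $G(x+iy)\le G(x)$. Indeed, along each vertical chord of the half-disk, the kernel of $G$ is a decreasing function of $|y-\operatorname{Im}w|$, and the chord is centered on the real axis. With (9), this gives $w_\tau(x+iy)\le w_\tau(|x|)$. Thus $u_\tau(x+iy)\ge u_\tau(-|x|)$, and the minimum over the disk is $-\beta(\tau)$. ∎

### A.5 Proof of Lemma 6

We use the duality behind the moment method of Fattorini & Russell (1971). With $L=n\tau$, the distance in question is the maximum of $|F(\lambda_k)|$ over all
$$F(z)=\int_0^L\psi(t)e^{zt}dt,\qquad\|\psi\|_2\le1,\qquad F|_Z=0 .$$

**Upper bound.** We may assume that $Z$ is $\Lambda$ with exactly three points removed. Put $\tilde\chi(z)=\prod_{\lambda\in Z}(z-\lambda)$. Then $H=F/\tilde\chi$ is entire. Since $|F(z)|\le\sqrt L\,e^{Lx_+}$, (R2) gives
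$$|H(z)|\le(2+|z|)^3\,e^{n(\tau x_+-U(z))+o(n)}$$
outside the disks of radius $\rho$ about the eigenvalues. These disks are disjoint, so the maximum principle extends the bound to all of $\mathbb C$.

Let $a=a(\tau)\le2n^2$ and $\sigma(z)=\sqrt{z^2+a^2}$. This function is holomorphic on $\Omega_\tau$ with positive real part, and $2+|z|\le(3+a)|1+\sigma(z)|$. Therefore
$$\Psi=\ln|H|-nv_\tau-3\ln|1+\sigma|$$
is subharmonic on $\Omega_\tau$ and satisfies $\Psi\le nw_\tau+o(n)$.

By Lemma 5, $\Psi$ is bounded above, and its upper limit at each finite boundary point is at most $o(n)$. The Phragmén–Lindelöf principle gives $\Psi\le o(n)$ on $\Omega_\tau$, and by continuity on its closure. Hence $|H(\lambda_k)|\le e^{nv_\tau(\lambda_k)+o(n)}$. Finally, $|\tilde\chi(\lambda_k)|\le\rho^{-2}|\chi'(\lambda_k)|$, so (R3) gives
$$|F(\lambda_k)|\le e^{nu_\tau(\lambda_k)+o(n)} .$$

**Lower bound.** We may assume $Z=(\Lambda\setminus\{\lambda_k\})\cup\{0\}$. Put $\tau'=\tau(1-1/n)$ and $v=v_{\tau'}$. By Lemma 5, $nv$ varies by $O(\sqrt n)$ on disks of radius $1/n$.

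Let $\zeta$ be a smooth cutoff that equals $1$ for $|z-\lambda_k|\le1/(2n)$, vanishes for $|z-\lambda_k|\ge1/n$, and has $|\nabla\zeta|\le Cn$. Apply (F3) with
$$\varphi=2nv+2\ln|z-\lambda_k|,\qquad f=e^{nv(\lambda_k)}\,\bar\partial\zeta .$$
The solution $g$ is holomorphic near $\lambda_k$. It vanishes there, because $e^{-\varphi}$ is not locally integrable at that point. So $H=e^{nv(\lambda_k)}\zeta-g$ is entire, with
$$H(\lambda_k)=e^{nv(\lambda_k)},\qquad\int|H|^2e^{-2nv}(1+|z|)^{-6}\le e^{O(\sqrt n)} .$$
The mean value inequality gives $|H(z)|\le e^{O(\sqrt n)}(1+|z|)^3e^{nv(z)}$.

Now define
$$F(z)=z\,\frac{\chi(z)}{z-\lambda_k}\,H(z)\left(\frac{e^{\tau z/5}-1}{\tau z/5}\right)^5 ,$$
which vanishes on $Z$. By (R2) and the maximum principle near $\lambda_k$, we have $|\chi(z)/(z-\lambda_k)|\le e^{nU(z)+o(n)}$ everywhere. The last factor has modulus at most $(15/\tau)^5e^{\tau x_+}(1+|z|)^{-5}$. Since $U+v\le\tau'x_+$ and $n\tau'+\tau=L$,
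$$|F(z)|\le e^{o(n)}\,(1+|z|)^{-1}e^{Lx_+} .$$
By the Paley–Wiener theorem, $F$ is the transform of some $\psi\in L^2[0,L]$ with $\|\psi\|_2\le e^{o(n)}$.

At $\lambda_k$, the last factor of $F$ has modulus bounded below, because $|\tau\lambda_k/5|<1$. So (R1) and (R3) give $|F(\lambda_k)|\ge e^{nu_{\tau'}(\lambda_k)-o(n)}$. Since $a(t)\le2/t$, we also have $u_\tau(\lambda_k)-u_{\tau'}(\lambda_k)=O(1/n)$. Dividing $F$ by $\|\psi\|_2$ completes the proof. ∎
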